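# Approximating Multicriteria Steiner Trees and Related Problems Independently of the Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted sum scalarization turns an $\alpha$-approximation algorithm for a minimization problem into a $(p\alpha+\epsilon)$-approximate Pareto curve for $p$ objectives. We ask whether this loss is necessary for the hard problems that serve as the standard applications of the method. We give a local search that applies weighted sums to small changes of a solution instead of to whole solutions. For every fixed $p$ and $\epsilon>0$, it computes in deterministic polynomial time an approximate Pareto curve with guarantee $\ln 4+\epsilon$ in every objective for the Steiner tree problem, $2+\epsilon$ for the edge dominating set problem, and $\frac32+\epsilon$ for the weighted tree augmentation problem. We also show that convex combinations of Steiner trees cannot be rounded without loss, even if all components are arbitrarily cheap.

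*Keywords:* multicriteria optimization, approximate Pareto curve, Steiner tree, local search

## 1. Introduction

Networks are often judged by several costs at once. The set of efficient solutions is then usually too large to list, and one looks for a small set of solutions that approximately dominates all others. Such a set is called an approximate Pareto curve.

When the problem is already $\mathsf{APX}$-hard for one objective, the main general tool is the weighted sum scalarization. Halffmann, Ruzika, Thielen, and Willems [16] showed that an $\alpha$-approximation algorithm for the weighted sum problem yields the bicriteria guarantee $(\alpha(1+2\epsilon),\alpha(1+\frac2\epsilon))$. Their applications include Steiner trees and edge dominating sets. Keeping one objective close to the factor $\alpha$ thus makes the guarantee for the other arbitrarily bad.

In this article, we ask whether this trade-off belongs to the problems or only to the method. For edge dominating sets, it disappears completely. For Steiner trees, any fixed number of objectives can be approximated simultaneously within $1.39$.

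### 1.1. Previous Work

Papadimitriou and Yannakakis [19] characterized the problems that admit multicriteria approximation schemes. These include shortest paths and spanning trees. Further schemes for matchings and matroid problems guess the expensive elements of a solution and round a fractional solution for the rest [6, 13].

For harder problems with $p$ objectives, weighted sums give the guarantee $p\alpha+\epsilon$ (Glaßer et al. [11], Bazgan et al. [1]). The factor $p$ is tight for supported solutions [1], and the resulting bound $2p+\epsilon$ is listed in [1] as the best known for edge dominating sets. For Steiner trees, combining the schemes for paths and spanning trees with the terminal spanning tree heuristic gives $2+\epsilon$. We know of no smaller guarantee, even for $p=2$. For tree augmentation, Laddha et al. [18] obtain the factor $p$, and Taziki and Vakilian [22] obtain $\mathcal O(\log p)$ with a randomized algorithm. Both allow $p$ to be part of the input, in which case the logarithmic bound is nearly optimal [22].

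With one objective, edge dominating sets can be approximated within $2$ [10, 20]. For Steiner trees, Byrka et al. [4] obtained $\ln4+\epsilon$. Traub and Zenklusen [23] reached the same ratio by local search, together with $\frac32+\epsilon$ for tree augmentation. Preprints from 2026 lower these unicriterion ratios to just below $\ln 4$ [15] and to $1.288$ [24] for Steiner trees, and to $1.49$ for tree augmentation [7].

### 1.2. Our Contribution

For every fixed number of objectives, we obtain the guarantees $\ln4+\epsilon$ for Steiner trees, $2+\epsilon$ for edge dominating sets, and $\frac32+\epsilon$ for tree augmentation. Weighted edge domination is as hard to approximate as vertex cover [5], so the factor $2$ is optimal under the Unique Games Conjecture [17]. The other two guarantees equal the unicriterion ratios of [4, 23]. We do not reach the more recent ones.

We build on several known ideas. As in [4, 12, 23], feasibility is certified by *witnesses*, and an element is kept as long as some witness needs it. The moves for Steiner trees and tree augmentation are those of [23]. Measuring progress by the squared distance to a target set goes back to Blackwell [2].

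The new ingredient is the potential. The search in [23] can lower a harmonic sum of the costs whenever the solution is too expensive. With several objectives, lowering this sum for one objective may raise it for another. We replace the harmonic sum by a family of truncated sums whose average changes are bounded by a closed linear system. A quadratic potential for this system forces all objectives to meet their targets at the same time.

Section 2 contains the definitions, and Section 3 presents the general algorithm. Section 4 passes from budgets to Pareto curves, and Section 5 treats the three applications. Section 6 contains the negative result.

## 2. Problem Definition

An instance consists of a finite set of *elements*, a family of feasible subsets, and a cost vector $c(e)\in\mathbb Q^p_{>0}$ for each element $e$. Zero costs can be accommodated by replacing them with a sufficiently small positive number. We write $c(F)=\sum_{e\in F}c(e)$. Inequalities between vectors and the positive part $x^+$ are taken componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)$.

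The numbers $p$ and $\epsilon$ are constants. We assume that $\epsilon\le\frac12$ and that $1/\epsilon$ is an integer.

**Definition 1.** An *$\alpha$-approximate Pareto curve* is a set of feasible solutions that contains, for every feasible $F^*$, a solution $F$ with $c(F)\le\alpha\, c(F^*)$.

**Definition 2.** An *$\alpha$-approximation algorithm for the budget problem* receives an instance and a vector $B\in\mathbb Q^p_{>0}$ and runs in polynomial time. Whenever some feasible $F^*$ satisfies $c(F^*)\le B$, it returns a feasible $F$ with $c(F)\le\alpha B$.

This is the approximate domination problem of [11]. By scaling each objective, we may assume $B=\mathbf 1$. To *guess* an object means to try polynomially many candidates and to keep the result with the smallest value of $\max_i c_i$.

## 3. A General Local Search Algorithm

Fix an integer $K\ge1$.

**Definition 3.** A *configuration* $X$ consists of a finite set $W(X)$ of *witnesses* and, for each witness $f$, a finite set $P_f$ of copies of elements. Each copy has the cost of its element. The *load* $\lambda(e)$ of a copy $e$ is the number of witnesses $f$ with $e\in P_f$, and all loads must be at most $K$. We write $F(X)$ for the set of elements that have a copy in some $P_f$.

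For Steiner trees, the witnesses will be the edges of a tree on the terminals, and $P_f$ will be a path joining the ends of $f$.

For $m\geq 1$ and $D\subseteq W(X)$, define the vectors
$$u_m(X)=\sum_{e}\min\{\lambda(e),m\}\,c(e),\qquad d_m(D)=\sum_{f\in D}\ \sum_{e\in P_f:\ \lambda(e)\le m}c(e),$$
where $e$ ranges over copies. Then $c(F(X))\le u_1(X)$ and $u_{K+1}(X)=u_K(X)$. For integers $j\ge0$, we have
$$(m+1)\min\{j,m\}-m\min\{j,m+1\}=\begin{cases}j&\text{if } j\le m,\\0&\text{otherwise.}\end{cases}\tag{1}$$
Consequently,
$$d_m(W(X))=(m+1)\,u_m(X)-m\,u_{m+1}(X).\tag{2}$$

Now fix a rational vector $b\in[0,2]^p$ and rationals $q_1,\dots,q_K\ge0$ with sum at most $2$. In the applications, $b$ bounds the cost of an unknown reference solution, and $q_j$ bounds the expected number of copies with load at least $j$ that each of its elements receives. Put
$$Q_m=\sum_{j=1}^m q_j,\qquad \tau_m=\sum_{j=1}^K\frac{q_j}{j}\min\{j,m\},\qquad \rho=\tau_1=\sum_{j=1}^K\frac{q_j}{j}.$$
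By (1), we have $Q_m=(m+1)\tau_m-m\tau_{m+1}$ for $m\le K$. Also $\tau_{K+1}=\tau_K=Q_K$.

Let $a_m=1/m$ for $m<K$, and let $a_K=1$. The *potential* of $X$ is
$$\Psi(X)=\sum_{m=1}^K a_m\|z_m\|^2,\qquad\text{where } z_m=(u_m(X)-\tau_m b)^+.$$
Since $a_1=1$,
$$\Psi(X)\le\epsilon^2\quad\text{implies}\quad c(F(X))\le\rho\, b+\epsilon\mathbf 1.\tag{3}$$
Since $d_K(W(X))=u_K(X)\le Q_Kb+z_K$ and $a_K=1$, we also have
$$\|d_K(W(X))\|_1+Q_K\|b\|_1\le 8p+\sqrt{p\,\Psi(X)}.\tag{4}$$

**Definition 4.** A *move* at $X$ is a pair $M=(A,D)$, where $A$ is a configuration on new witnesses and new copies, and $D\subseteq W(X)$. The configuration $X+M$ arises by deleting the witnesses in $D$ and adding $A$. The *gain* and the *size* of $M$ are
$$g(M)=\sum_{m=1}^K a_m\langle z_m,\ d_m(D)-u_m(A)\rangle,\qquad s(M)=\|d_K(D)\|_1+\|u_K(A)\|_1.$$

The gain is a weighted sum of costs, with weights given by the current excesses $z_m$. The first proposition shows that it predicts the effect of a small move.

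**Proposition 1.** *Every move satisfies $\Psi(X+M)\le\Psi(X)-2g(M)+K s(M)^2$.*

*Proof.* Let $\Delta_m=u_m(A)-d_m(D)$. If a copy $e$ has load at most $m$, then $\min\{\lambda(e),m\}$ drops by one for each deleted witness that uses $e$. For the other old copies, this number does not increase. Hence $u_m(X+M)-\tau_mb\le z_m+\Delta_m$, and
$$\Psi(X+M)\le\sum_{m=1}^Ka_m\|z_m+\Delta_m\|^2=\Psi(X)-2g(M)+\sum_{m=1}^Ka_m\|\Delta_m\|^2 .$$
Both $u_m$ and $d_m$ are nonnegative and nondecreasing in $m$, so $\|\Delta_m\|\le s(M)$. The claim follows from $a_m\le1$. ∎

The second proposition shows that exchanging all witnesses for the reference solution has a large gain. It is the reason for the choice of $a_m$ and $\tau_m$.

**Proposition 2.** *Every configuration satisfies*
$$\sum_{m=1}^Ka_m\langle z_m,\ d_m(W(X))-Q_mb\rangle\ge\tfrac12\Psi(X).$$

*Proof.* Let $v_m=u_m(X)-\tau_mb$. By (2) and the corresponding identity for $Q_m$,
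$$d_m(W(X))-Q_mb=(m+1)v_m-m\,v_{m+1}.$$
We have $\langle z_m,v_m\rangle=\|z_m\|^2$. For $m<K$, we also have
$$\langle z_m,v_{m+1}\rangle\le\langle z_m,z_{m+1}\rangle\le\tfrac12\left(\|z_m\|^2+\|z_{m+1}\|^2\right).$$
Thus, for $m<K$, the $m$-th summand is at least
$$\tfrac1m\|z_m\|^2+\tfrac12\left(\|z_m\|^2-\|z_{m+1}\|^2\right).$$
The $K$-th summand equals $\|z_K\|^2$ because $v_{K+1}=v_K$. The total is therefore at least $\Psi(X)+\frac12(\|z_1\|^2-\|z_K\|^2)\ge\frac12\Psi(X)$. ∎

To combine the two propositions, we split the complete exchange into small moves. Let
$$\sigma=\frac{\epsilon^2}{18pK}.$$

**Definition 5.** A *fractional exchange* at $X$ is a finite family of moves $M_h=(A_h,D_h)$ with $D_h\ne\emptyset$, together with multipliers $\mu_h>0$, such that

- (E1) $s(M_h)\le\sigma$ for all $h$;
- (E2) $\sum_{h:\,f\in D_h}\mu_h=1$ for every $f\in W(X)$;
- (E3) $\sum_h\mu_h\,u_m(A_h)\le Q_mb$ for $m=1,\dots,K$.

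Suppose that a fractional exchange exists and that $\Psi=\Psi(X)>\epsilon^2$. By (E2), (E3), and Proposition 2, we have $\sum_h\mu_hg(M_h)\ge\Psi/2$. By (E2), (E3), and (4),
$$\sum_h\mu_hs(M_h)\le8p+\sqrt{p\Psi}\le\frac{9p\Psi}{\epsilon^2}.$$
Proposition 1 and (E1) now give
$$\sum_h\mu_h\bigl(\Psi-\Psi(X+M_h)\bigr)\ge\Psi-K\sigma\,\frac{9p\Psi}{\epsilon^2}=\frac\Psi2 .$$
Since the sets $D_h$ are nonempty, (E2) implies $\sum_h\mu_h\le|W(X)|$. Hence one of the moves lowers the potential by at least $\Psi/(2|W(X)|)$. Together with (3), we obtain our general result.

**Theorem 3.** *Let $\mathcal X$ be a class of configurations with at most $N$ witnesses each. Suppose that every $X\in\mathcal X$ has a finite set of admissible moves that lead to configurations in $\mathcal X$ and include a fractional exchange. Start at $X_0\in\mathcal X$ and repeatedly apply an admissible move that minimizes the resulting potential. After $\mathcal O(N\log(2+\Psi(X_0)/\epsilon^2))$ steps, the potential is at most $\epsilon^2$, and the configuration $X$ reached satisfies*
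$$c(F(X))\le\rho\,b+\epsilon\mathbf 1 .$$

The algorithm does not need to know the fractional exchange. If none exists because of a wrong guess, we stop after the stated number of steps.

## 4. Obtaining an Approximate Pareto Curve

If the empty set is feasible, it dominates all solutions. Otherwise, the $i$-th objective value of every feasible solution lies between $\mathrm{LB}(i)=\min_ec_i(e)$ and $\mathrm{UB}(i)=\sum_ec_i(e)$.

As in [11, 19], consider all budget vectors whose $i$-th entry has the form $\mathrm{LB}(i)(1+\epsilon)^j$ with an integer $j\ge0$ and is at most $(1+\epsilon)\mathrm{UB}(i)$. There are polynomially many of them. For each feasible $F^*$, one of them satisfies $c(F^*)\le B\le(1+\epsilon)c(F^*)$. Solving the budget problem for all of them gives the following standard fact.

**Lemma 4.** *An $\alpha$-approximation algorithm for the budget problem yields an $\alpha(1+\epsilon)$-approximate Pareto curve in polynomial time.*

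In each application, it therefore suffices to assume a feasible solution of cost at most $\mathbf 1$ and to find one of cost at most $(\alpha+\mathcal O(\epsilon))\mathbf 1$.

## 5. Applications

Table 1 compares our results with earlier ones. In all three problems, $n$ denotes the number of vertices.

| Problem | One objective | $p\ge2$ objectives, previously | Fixed $p$, this article |
|---|---|---|---|
| Steiner tree | $1.288$ [24] | $2+\epsilon$ using [19] | $\ln4+\epsilon$ |
| Edge dominating set | $2$ [10, 20] | $2p+\epsilon$ [1, 11] | $2+\epsilon$ |
| Tree augmentation | $1.49$ [7] | $p$ [18], $\mathcal O(\log p)$ [22] | $\frac32+\epsilon$ |

*Table 1: Guarantees that hold in all objectives simultaneously.*

### 5.1. Steiner Trees

We are given a graph $G=(V,E)$ and a set $R\subseteq V$ of at least two terminals. The feasible solutions are the trees containing $R$. Let $T^*$ be such a tree with $c(T^*)\le\mathbf 1$. We may assume that all its leaves are terminals.

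Round all costs up to multiples of $\epsilon/n$, and use the rounded costs from now on. Then $c(T^*)\le(1+\epsilon)\mathbf 1$. Set
$$k=2^{2p/\epsilon},\qquad K=k-1,\qquad q_j=2^{1-j}.$$
This gives $\rho\le\sum_{j\ge1}2^{1-j}/j=\ln4$.

A *component* $C$ consists of a set $R_C\subseteq R$ with $2\le|R_C|\le k$ and a tree $T_C$ in $G$ containing $R_C$. A family of components is a *hypertree* if the disjoint union of arbitrary spanning trees on the sets $R_C$ is a spanning tree on $R$. Spanning trees on sets of terminals are taken in the complete graph.

**Lemma 5.** *One can compute in polynomial time a list of components that contains a hypertree $\mathcal H$ with $\sum_{C\in\mathcal H}c(T_C)\le(1+2\epsilon)\mathbf 1$.*

*Proof.* Borchers and Du [3] prove the following for positive scalar weights. There are components whose terminal sets form a connected hypergraph on $R$ and whose total weight is at most $1+1/\lfloor\log_2k\rfloor$ times that of an optimal Steiner tree.

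Apply this to the graph $T^*$ with the weights $\|c(e)\|_1$. Each edge of $T^*$ separates two terminals and so lies in some component. Hence the vector $\sum_Cc(T_C)-c(T^*)$ is nonnegative. Its entries sum to at most $\frac{\epsilon}{2p}\|c(T^*)\|_1\le\epsilon$, which gives the cost bound.

Order the components so that each one after the first shares a terminal with an earlier one. From each later set $R_C$, remove all but one of the terminals that occurred before, and discard components without a new terminal. The result is a hypertree.

To build the list, consider all $R'\subseteq R$ with $|R'|\le k$, all $v\in V$, and all $y\in[0,2]^p$ whose entries are multiples of $\epsilon/n$. Call $(R',v,y)$ *realizable* if some tree of cost at most $y$ contains $R'\cup\{v\}$. As in the algorithm of Dreyfus and Wagner [8], this holds exactly if one of the following is true:

- $R'\subseteq\{v\}$;
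- $(R',w,y-c(e))$ is realizable for some edge $e=vw$;
- $(R_1,v,y_1)$ and $(R_2,v,y_2)$ are realizable for a partition of $R'$ into nonempty sets $R_1,R_2$ and some $y_1+y_2=y$.

Dynamic programming thus finds a tree for each of the polynomially many realizable triples. Replacing each $T_C$ by a listed tree for $R_C$ of cost at most $c(T_C)$ gives $\mathcal H$. ∎

The next lemma is the witness tree construction of Byrka et al. [4]. We include the proof because we need that it does not depend on the costs.

**Lemma 6.** *For every component $C$, there is a random spanning tree $A$ on $R_C$ with the following property. For every edge $e$ of $T_C$ and every $j\geq1$, the probability that $e$ lies on at least $j$ of the paths in $T_C$ joining the ends of an edge of $A$ is at most $2^{1-j}$.*

*Proof.* Restrict $T_C$ to the smallest subtree containing $R_C$, and root it at a vertex of $R_C$. Using dummy edges, move each vertex of $R_C$ to a new leaf and split vertices with more than two children. Then suppress vertices with one child. We obtain a binary tree with leaf set $R_C$ whose edges represent edge-disjoint, possibly empty, paths of $T_C$.

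Each inner vertex marks one of its two child edges, uniformly and independently. Let $t(v)$ be the leaf reached from $v$ along marked edges. For each inner vertex with children $v'$ and $v''$, put the edge $t(v')t(v'')$ into $A$. By induction from the leaves, $A$ is a spanning tree.

An edge $e$ from $v$ to a child lies on the path created by $v$. It lies on the path created by the $i$-th proper ancestor of $v$ exactly if $e$ and the $i-1$ edges directly above it are marked. It lies on no other path. Being on $j$ paths therefore requires $j-1$ specific independent marks. ∎

Let $\delta=\sigma/(2K)$. Call a listed component *light* if $\|c(T_C)\|_1\le\delta$, and *heavy* otherwise. The hypertree $\mathcal H$ has at most $2p/\delta$ heavy components, so we can guess their set $\mathcal L$. Put
$$b=(1+2\epsilon)\mathbf 1-\sum_{C\in\mathcal L}c(T_C),$$
and let $W_0$ be the forest formed by one spanning tree on $R_C$ for each $C\in\mathcal L$.

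Let $\mathcal X$ consist of the configurations $X$ with two properties:

- The witnesses are edges on $R$ that extend $W_0$ to a spanning tree.
- Each $P_f$ is a copy of a path in $G$ joining the ends of $f$, and $\|c(P_f)\|_1\le\delta$.

For $X\in\mathcal X$, the set $F(X)$ and the guessed components together connect $R$. To obtain $X_0$, extend $W_0$ greedily by pairs of terminals that share a light component, and give each pair its own copy of the connecting path. This succeeds for the correct guess, and $\Psi(X_0)\le Kn^2$.

A light component $C$ and a spanning tree $A$ on $R_C$ define a configuration $[C,A]$. Its witnesses are the edges of $A$, and their paths are taken in one common new copy of $T_C$. All its loads are at most $|A|\le K$.

The admissible moves are the pairs $([C,A],D)$ that lead to a configuration in $\mathcal X$. They satisfy $|D|=|A|\le K$. Hence there are polynomially many of them, and each has size at most $2K\delta=\sigma$.

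**Lemma 7.** *For the correct guess, the admissible moves at every $X\in\mathcal X$ include a fractional exchange.*

*Proof.* We use the exchange theorem of Greene and Magnanti [14]. If $A$ and $W$ are bases of a matroid and $A_1,\dots,A_t$ is a partition of $A$, then $W$ has a partition $D_1,\dots,D_t$ such that every $(A\setminus A_i)\cup D_i$ is a basis. For disjoint $A$ and $W$, we may apply this to the dual of the restriction to $A\cup W$. This yields a partition for which every $(W\setminus D_i)\cup A_i$ is a basis.

Let $C_1,\dots,C_t$ be the light components of $\mathcal H$, and draw trees $A_1,\dots,A_t$ by Lemma 6. We regard their edges as new, possibly parallel to those of $W(X)$. Both $A_1\cup\dots\cup A_t$ and $W(X)$ are bases of the graphic matroid on $R$ with $W_0$ contracted. Thus $W(X)$ has a partition $D_1,\dots,D_t$ such that all moves $([C_i,A_i],D_i)$ are admissible.

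Take these $t$ moves for every outcome, with the probability of the outcome as multiplier. Conditions (E1) and (E2) are immediate. For every edge $e$ of a tree $T_{C_i}$, Lemma 6 gives
$$\mathbb E[\min\{\lambda(e),m\}]=\sum_{j=1}^m\Pr[\lambda(e)\ge j]\le Q_m .$$
Since $\sum_ic(T_{C_i})\le b$, condition (E3) follows. ∎

Theorem 3 now produces a subgraph connecting $R$, and hence a Steiner tree, of cost at most
$$\sum_{C\in\mathcal L}c(T_C)+\ln4\cdot b+\epsilon\mathbf 1\le(\ln4+4\epsilon)\mathbf 1 .$$
Applying Lemma 4 and rescaling $\epsilon$ gives our main result.

**Theorem 8.** *For every fixed $p$ and $\epsilon>0$, a $(\ln4+\epsilon)$-approximate Pareto curve for the $p$-criteria Steiner tree problem can be computed in deterministic polynomial time.*

### 5.2. Edge Dominating Sets

Here, an edge set $F$ of a graph $G=(V,E)$ is feasible if every edge shares a vertex with an edge of $F$. Let $F^*$ be feasible with $c(F^*)\le\mathbf 1$. We use $K=1$, $q_1=1+\epsilon$, $r=1/\epsilon$, and $\delta=\sigma/(6r)$.

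Call an edge *light* if $\|c(e)\|_1\le\delta$, and guess the set $L$ of the at most $p/\delta$ other edges of $F^*$. Let $H$ be the subgraph of $G$ induced by the vertices not touched by $L$. For $S\subseteq V$, let $\partial(S)$ be the set of light edges of $G$ with at least one end in $S$.

Following the relaxations in [10, 20], consider nonnegative variables $x_e$ for the light edges and $y_v$ for the vertices of $H$, subject to
$$\begin{aligned}\textstyle\sum_ex_ec(e)&\le\mathbf 1-c(L),\\ x(\partial(\{v\}))&\ge y_v&&\text{for all vertices } v\text{ of }H,\\ y_u+y_v&\ge1&&\text{for all edges }uv\text{ of }H,\\ y(V(C))&\ge(|V(C)|+1)/2&&\text{for all odd cycles }C\text{ of }H.\end{aligned}$$
The edges of $F^*\setminus L$ and their endpoints in $H$ give a solution. The last constraints can be separated by finding a shortest odd cycle for the lengths $y_u+y_v-1$. Hence we can compute a solution $(x,y)$ in polynomial time.

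The set $U=\{v:y_v\ge\frac12\}$ is a vertex cover of $H$. Call a set of light edges a *$U$-cover* if it touches every vertex of $U$. Any $U$-cover together with $L$ is feasible. Put $b=2(\mathbf 1-c(L))$.

**Lemma 9.** *There is a random $U$-cover $F'$ with $\mathbb E[c(F')]\le b$.*

*Proof.* We claim that $2x(\partial(S))\ge\lceil|S|/2\rceil$ for all $S\subseteq U$. If $H[S]$ is bipartite, then $S$ contains an independent set of $\lceil|S|/2\rceil$ vertices. Their sets $\partial(\{v\})$ are disjoint and have $x$-value at least $\frac12$ each. Otherwise, $H[S]$ contains an odd cycle, and $2x(\partial(S))\ge y(S)\ge(|S|+1)/2$.

By the description of the edge cover polyhedron [21, Chapters 27 and 34], a nonnegative vector dominates a convex combination of edge covers if it gives value at least $\lceil|S|/2\rceil$ to the edges meeting $S$, for every vertex set $S$. Apply this to $2x$ after attaching a pendant edge of value $n$ to every vertex outside $U$. Removing the pendant edges from the resulting edge covers leaves $U$-covers. ∎

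Let $\mathcal X$ consist of the following configurations. The witnesses are the blocks of a partition of $U$ into sets of one or two vertices. Each block has its own copy of a light edge touching all its vertices. The partition into singletons gives $X_0$.

An admissible move deletes at most $2r$ blocks and partitions their union into new blocks. There are polynomially many such moves, and each has size at most $(2r+4r)\delta=\sigma$.

To find a fractional exchange at $X$, draw $F'$ by Lemma 9. Assigning every vertex of $U$ to an incident edge of $F'$ gives $X'\in\mathcal X$ with $u_1(X')\le c(F')$. Form a multigraph on the blocks of $X$, with one edge for each block of $X'$ that meets two of them. Its connected components are paths and cycles. In each connected component with more than $r$ nodes, number the edges consecutively and cut those in a uniformly random residue class modulo $r$. Each edge is cut with probability at most $\epsilon$, and each remaining piece has at most $2r$ nodes.

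Each piece defines an admissible move. It deletes the blocks of the piece and inserts the nonempty intersections of their union with the blocks of $X'$. In every outcome, each block of $X$ is deleted exactly once. The edge of a block of $X'$ is paid twice if that block is cut, and once otherwise. With the probabilities as multipliers, (E1)–(E3) hold.

Theorem 3 yields a feasible set of cost at most $c(L)+(1+\epsilon)b+\epsilon\mathbf 1\le(2+3\epsilon)\mathbf 1$, and Lemma 4 gives the second result.

**Theorem 10.** *For every fixed $p$ and $\epsilon>0$, a $(2+\epsilon)$-approximate Pareto curve for the $p$-criteria edge dominating set problem can be computed in deterministic polynomial time.*

### 5.3. Tree Augmentation

We are given a rooted tree $G$. The elements are vertex pairs called *links*, and a link covers the tree path between its ends. A set of links is feasible if it covers all edges of $G$. In this application, there are exponentially many moves, and we find a good one by solving a weighted sum problem.

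A path is *vertical* if it joins a vertex to an ancestor. A set of links is *$k$-thin* if every vertex lies on at most $k$ of their paths. We use three results of Traub and Zenklusen [23, Theorem 2.2, Lemmas 2.3 and 2.1]. In the first two, $W$ is a set of edge-disjoint vertical paths with positive weights.

- (T1) Every feasible set can be partitioned into $k$-thin sets such that the paths of $W$ not covered by a single one of these sets have at most a $1/k$ fraction of the weight of $W$.
- (T2) For constant $k$ and positive link weights, one can find in polynomial time a $k$-thin set that maximizes the weight of the paths of $W$ it covers minus its own weight.
- (T3) Vertical paths covering all edges of $G$ can be turned into a partition of the edges in polynomial time by shortening and deleting paths.

Let $K=2$ and $q_1=q_2=1$, so that $\rho=\frac32$. Define the constants
$$Z=10p,\qquad S=13p^2,\qquad \gamma=\frac{\epsilon^2}{16S},\qquad k=\frac{8ZS}{\epsilon^2},\qquad t=\frac{ZS}{\gamma^2}.$$
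Choose $\delta>0$ so small that $\xi=2\delta\,(kt(t+1)+t)$ satisfies $(Z+\gamma)\xi\le\gamma^2$. In particular, $\xi\le\gamma/2$.

Consider a feasible solution of cost at most $\mathbf 1$, and guess its set $L$ of links with $\|c(e)\|_1>\delta$. Contract their paths, delete all other links above this threshold, and put $b=\mathbf 1-c(L)$. The remaining instance has a feasible set $F^*$ with $c(F^*)\le b$ and $|F^*|\le n$.

The witnesses are vertical paths that partition the edges. Each $P_f$ consists of one copy of a link covering $f$. For a set $C$ of links and a set $D$ of witnesses covered by $C$, the move $M(C,D)$ deletes $D$ and adds a copy of each link in $C$. This copy gets two witnesses, the two vertical parts of its path, one of which may be empty. After a move, we restore the partition by (T3). This increases no load, and hence does not increase $\Psi$.

We build $X_0$ in the same way from a $2$-approximate solution for the weights $\|c(e)\|_1$ [9]. Then $\Psi(X_0)\le(2p)^2+(4p)^2\le25p^2$.

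**Lemma 11.** *For the correct guess and $\epsilon^2<\Psi(X)\le25p^2$, one can find in polynomial time a move that lowers $\Psi$ by at least $\epsilon^2/(2n^2)$.*

*Proof.* The gain and the size of $M(C,D)$ are sums of contributions of the *items* in $C\cup D$. Each item has size at most $2\delta$. Since $\|z_1\|,\|z_2\|\le5p$, its contribution to the gain is at most $Z$ times its size in absolute value. By (4), all witnesses and all links of $F^*$ have total size at most $S$.

Apply (T1) to $F^*$, with the sizes of the witnesses as weights. We obtain at most $n$ moves with $k$-thin link sets and disjoint sets of deleted witnesses. They miss witnesses of total size at most $S/k$. By Proposition 2, their values of $g-2\gamma s$ sum to at least
$$\frac{\epsilon^2}{2}-\frac{ZS}{k}-2\gamma S=\frac{\epsilon^2}{4}.$$
Now apply (T2) to the function $g-2\gamma s$, omitting the witnesses whose contribution is not positive. This finds a move $M=M(C,D)$ with $k$-thin $C$ and
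$$g(M)-2\gamma s(M)\ge\frac{\epsilon^2}{4n}.\tag{5}$$
By Proposition 1, a move of size at most $\gamma$ lowers $\Psi$ by at least $2(g-\gamma s)$. So we are done if $s(M)\le\gamma$.

Otherwise, we split $M$. By (5) and $g(M)\le ZS$, we have $s(M)/t\le\gamma/2$. Place the size of each link of $C$ on one of its ends, and the size of each witness of $D$ on its lower end. Repeatedly select a lowest vertex whose remaining subtree carries more than $s(M)/t$, and remove that subtree. The set $Y$ of selected vertices has at most $t$ elements, and every connected component of $G-Y$ carries at most $\gamma/2$.

Partition the edges of $G$ into at most $n$ *regions*. A region consists either of all edges incident to one connected component of $G-Y$, or of a single edge inside $Y$. Remove from $D$ the at most $t$ witnesses that contain the parent edge of a vertex in $Y$. Every remaining witness lies in one region and has its lower end outside $Y$.

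For each region, form the move $M_h$ that deletes the remaining witnesses of $D$ in it and adds the links of $C$ whose paths use it. At most $kt$ links of $C$ meet $Y$, and each uses at most $t+1$ regions. Every other link lies within one connected component of $G-Y$. Thus $s(M_h)\le\gamma/2+\xi\le\gamma$, and the removed and duplicated items have total size at most $\xi$. Using $s(M)>\gamma$, we get
$$\sum_h\bigl(g(M_h)-\gamma s(M_h)\bigr)\ge g(M)-\gamma s(M)-(Z+\gamma)\xi\ge g(M)-2\gamma s(M).$$
By (5), some $M_h$ satisfies $g(M_h)-\gamma s(M_h)\ge\epsilon^2/(4n^2)$, and this move is as required. ∎

After $\mathcal O(n^2)$ moves, the potential is at most $\epsilon^2$. By (3), the resulting solution together with $L$ costs at most $c(L)+\frac32b+\epsilon\mathbf 1\le(\frac32+\epsilon)\mathbf 1$. Lemma 4 gives the third result.

**Theorem 12.** *For every fixed $p$ and $\epsilon>0$, a $(\frac32+\epsilon)$-approximate Pareto curve for the $p$-criteria weighted tree augmentation problem can be computed in deterministic polynomial time.*

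## 6. Convex Combinations of Steiner Trees

Section 5.2 rounds a convex combination of edge covers with light edges at an arbitrarily small loss. One might hope to treat Steiner trees in the same way: run any unicriterion algorithm for several weight vectors and merge the resulting trees. We show that lossless merging is impossible even if all components are arbitrarily light stars of constant size. For simplicity, we allow zero costs here.

**Theorem 13.** *There is a constant $\eta>0$ such that, for arbitrarily large $n$, some bicriteria Steiner tree instance has the following properties. Every edge joins a terminal to a nonterminal of bounded degree and has cost $\mathcal O(1/n)$. There are Steiner trees of cost $(1,0)$ and $(0,1)$, but none of cost at most $(\frac12+\eta,\frac12+\eta)$.*

*Proof.* For a suitable constant $d$ and arbitrarily large $n$, there is a $d$-regular bipartite expander $H$ with $n$ vertices on each side in which any two sets of at least $n/4$ vertices on opposite sides are joined by an edge.

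The terminals are the $dn$ edges of $H$ and one additional root. The nonterminals are the vertices of $H$. Each is adjacent to the root and to its $d$ incident edges. Let $\theta=1/((d+1)n)$. Edges at left vertices cost $(\theta,0)$, and edges at right vertices cost $(0,\theta)$. The stars of either side form a Steiner tree, which gives the costs $(1,0)$ and $(0,1)$.

Let $\eta=1/(8d+12)$, and suppose that a Steiner tree costs at most $\frac12+\eta$ in both objectives. Its set $Y$ of nonterminals is a vertex cover of $H$, so $|Y|\ge n$. The tree has $dn+|Y|$ edges. Hence $|Y|\le n+2\eta(d+1)n$, and its two costs sum to at least $1$.

Each cost is therefore at least $\frac12-\eta$, so $Y$ has at least $(\frac12-\eta)n$ vertices on each side. It follows that $Y$ has at most $(\frac12+(2d+3)\eta)n=\frac34n$ vertices on each side. By the choice of $H$, some edge is not covered by $Y$, a contradiction. ∎

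## 7. Conclusion

For Steiner trees, edge dominating sets, and tree augmentation, the approximation guarantee need not grow with the number of objectives, as long as this number is fixed. Weighted sums remain the basic tool, but they are applied to small moves, with weights that follow the current excesses. The price is a much larger running time than that of [16]. For Steiner trees, the degree of our polynomial is $2^{\mathcal O(p/\epsilon)}$.

Two questions remain open here. The first is whether the recent unicriterion ratios of [7, 24] also extend to several objectives. The second concerns the minimum $k$-spanning tree problem, another application in [16], for which we have not found a suitable fractional exchange.
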